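# Partial, prize-collecting, and budgeted sweep cover with individual periods: polylogarithmic lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**
A position of interest (PoI) $v$ is *sweep-covered* if mobile sensors visit it at least once in every time interval of length $t_v$. For a common period, Liang, Zhang and Du obtained three constant-factor guarantees: an approximation for the *partial sweep cover problem* (PSC), a Lagrangian multiplier preserving (LMP) approximation for the *prize-collecting sweep cover problem* (PCSC), and a bicriteria approximation for the *budgeted sweep cover problem* (BSC). We study the original model, in which every PoI has its own period, on general metrics with $n$ PoIs. One reduction shows that achieving any of the three guarantees with a constant factor is NP-hard. Achieving one with factor $(\log n)^{\varepsilon}$, for an absolute constant $\varepsilon>0$, would put NP in quasi-polynomial time. We also give, for arbitrary periods, an $O(\log^2 n)$-approximation for PSC, an $O(\log^2 n)$-LMP for PCSC, and an $\Omega(1/\log n)$-approximation for BSC. Hence, unless NP has quasi-polynomial time algorithms, the best factor for each of the three guarantees is $(\log n)^{\Theta(1)}$.

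**Keywords** Sweep cover · Partial cover · Prize-collecting cover · Budgeted cover · Hardness of approximation · Approximation algorithm

## 1 Introduction

Sweep cover describes monitoring tasks in which a location need not be watched continuously, as long as it is inspected often enough. How often depends on the location. In a fire patrol, for example, a dry slope next to a village needs more visits than a remote ridge. The model of Cheng et al. [8] therefore gives every position of interest (PoI) its own *sweep-period*. Their *min-sensor sweep cover problem* (MinSSC) asks for the fewest mobile sensors that meet all the periods.

When sensors are scarce, one must also decide which PoIs to give up. The *partial sweep cover problem* (PSC) prescribes how many PoIs to serve. The *prize-collecting sweep cover problem* (PCSC) charges a penalty for every PoI given up. The *budgeted sweep cover problem* (BSC) fixes the number of sensors.

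Liang, Zhang and Du [20] handled all three problems at once, assuming a common period. By solving a tree problem in a truncated metric, they obtained an 8-approximation for PSC, an 8-LMP for PCSC and a bicriteria $(4,\frac12)$-approximation for BSC. They suggested that their framework should apply to further sweep cover problems. The most basic candidates are the same three problems with individual periods.

In this paper, we show that no method can extend any of these three constant guarantees to individual periods unless $P=NP$. We also show that polylogarithmic guarantees are achievable and, under a standard assumption, necessary.

### 1.1 Related work

For a common period, MinSSC cannot be approximated within a factor below 2 unless $P=NP$ [17], and Gorain and Mandal [12] gave a 3-approximation. The ratio for PCSC was reduced to 5 in [18]. Liang, Tang and Zhang [19] found a constant approximation for BSC that respects the budget. Zhao et al. [21] improved its ratio to $1-e^{-1/2}-\epsilon$, allowing weights and different speeds. Chen, Hung and Rossmanith [7] proved the conjecture of Afshani et al. [2] that some optimal schedule consists of teams of sensors moving around fixed tours.

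With individual periods, Ho and Ouaknine [14] showed that it is PSPACE-complete to decide whether one sensor can serve all PoIs. Asghar, Sundaram and Smith [4] obtained an $O(\log\rho)$-approximation for MinSSC, where $\rho$ is the ratio of the largest to the smallest period, by treating each class of similar periods separately. Minimizing the maximum weighted latency is a closely related problem. It is APX-hard and has an $O(\log n)$-approximation for one sensor [3]; see [1] for several sensors. These works require every PoI to be served. For PSC, PCSC and BSC we know of no earlier super-constant lower bound.

Our reduction builds on several known ideas. It starts from Dinur's form of the PCP theorem [10], and Lemma 2.8 is the norm inequality of Dinur and Steurer [11] for expanding games. Label cover has been encoded by flows through question and label vertices in capacitated network design [6]. Repeated substitution of a graph for its edges is familiar from the diamond graphs of Imase and Waxman [15], and recursive composition underlies the hardness of the group and priority Steiner problems [9, 13]. The excess of a walk is a standard tool in orienteering [5].

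Our algorithms use a greedy rule with an orienteering subroutine, as [21] does for a common period, and standard dual fitting for prize-collecting covering (see [16]).

### 1.2 Our contributions

The results are as follows. They concern individual periods and general metrics.

- Unless $P=NP$, there is no constant $r$ for which PSC has an $r$-approximation, PCSC has an $r$-LMP, or BSC has a bicriteria $(r,1/r)$-approximation. Unless NP has quasi-polynomial time algorithms, the same is true for $r=(\log n)^{\varepsilon}$, where $\varepsilon>0$ is an absolute constant (Theorem 3.8). The hard instances are unweighted, their periods are integers of size $O(n)$, and the budget in BSC is one sensor. The bounds persist if the algorithm may enlarge all periods by the factor $r$.
- For arbitrary periods, PSC has an $O(\log^2 n)$-approximation, PCSC has an $O(\log^2 n)$-LMP, and BSC has an $\Omega(1/\log n)$-approximation that respects the budget (Theorems 4.3–4.5). These ratios do not depend on $\rho$.

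The hardness comes from *free riding*. A sensor that shuttles between two urgent PoIs can vary its route and serve less urgent PoIs on the way. To serve a PoI, it must pass there with a prescribed frequency. Passing less often earns nothing, and passing more often is wasteful. We encode a satisfying assignment as a distribution over routes that has exactly the right frequency at every PoI it uses.

There are two obstacles. First, a sensor can switch routes at any vertex, so a test involving two distant vertices may be corrupted between them. We nest the tests in a 4-ary tree and make each test stronger than the total freedom offered by the tests inside it. Second, the metric is undirected, and a sensor may remain in a small region where the tests say nothing. We substitute the test graph into its own edges many times. An honest route then earns a reward at every scale, while each unit of length spent on detours earns a reward at only one scale.

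Section 2 gives definitions and tools. Section 3 proves the lower bounds, Section 4 presents the algorithms, and Section 5 concludes.

## 2 Problem formulation and preliminaries

Logarithms have base 2, and the speed of the sensors is normalized to 1.

**Definition 2.1** (sweep cover) Let $G=(V,E)$ be a complete graph on $n\ge2$ vertices with metric edge lengths $l:E\to\mathbb Q^+$ and periods $t_v\in\mathbb Q^+$. Sensors move along the edges at speed at most 1 during the time $[0,\infty)$. A vertex $v$ is *sweep-covered* if every closed time interval of length $t_v$ contains a moment at which some sensor is at $v$.

**Definition 2.2** (PSC) Given also an integer $K\le n$, sweep-cover at least $K$ vertices with as few sensors as possible.

**Definition 2.3** (PCSC) Given also a sensor cost $c>0$ and penalties $\pi_v\ge0$, minimize $ck+\pi(Z)$, where $k$ is the number of sensors and $Z$ is the set of vertices that are not sweep-covered.

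**Definition 2.4** (BSC) Given also an integer $N\ge1$, sweep-cover as many vertices as possible with $N$ sensors.

Write $opt$ for the optimal value. An *$r$-LMP* for PCSC is a polynomial time algorithm whose output satisfies $ck+r\pi(Z)\le r\cdot opt$. A *bicriteria $(\beta,\alpha)$-approximation* for BSC is a polynomial time algorithm that sweep-covers at least $\alpha\cdot opt$ vertices with at most $\beta N$ sensors. An algorithm is required to report its number of sensors and the vertices that it sweep-covers. Our lower bounds use nothing else about its output.

We use two published results.

**Theorem 2.5** (Blum et al. [5]) *Given a metric, nonnegative vertex weights, a start vertex and a length bound, one can find in polynomial time a path from the start vertex that obeys the bound and whose weight is at least an absolute constant times the maximum possible.*

**Theorem 2.6** (Dinur [10], the PCP theorem with the preprocessing lemma) *There are constants $d$, $\lambda<1$, $\eta>0$ and a fixed alphabet $\Sigma$ for which the following holds. A 3-CNF formula $\Phi$ can be turned in polynomial time into a $d$-regular multigraph, loops allowed, with a binary constraint over $\Sigma$ on each edge. The random walk matrix of this graph has second eigenvalue at most $\lambda$. If $\Phi$ is satisfiable, then all constraints can be satisfied. Otherwise every assignment violates at least an $\eta$ fraction of them.*

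If some constraint has no satisfying pair, then $\Phi$ is recognized as unsatisfiable at once. We ignore this case.

**Definition 2.7** (game) A *game* consists of a bipartite multigraph $(U,W,F)$ that is regular on each side, label sets $\Sigma_U,\Sigma_W$, and a map $\psi_e:\Sigma_U\to\Sigma_W$ for every edge $e\in F$. The ends of $e$ are $u(e)\in U$ and $w(e)\in W$. A labeling $(\alpha,\beta)$ of $U$ and $W$ *satisfies* $e$ if $\psi_e(\alpha(u(e)))=\beta(w(e))$. A *record* is a pair $(e,\alpha)\in F\times\Sigma_U$, and it is *incident* to $u(e)$ and $w(e)$. The *$q$-th power* of the game is obtained by taking $q$-tuples of vertices, edges and labels, with $\psi$ acting coordinatewise.

For a function $f$ on $U\times\Sigma_U$, put
$$Tf(u)=\sum_\alpha f(u,\alpha),\qquad Pf(w,\beta)=\mathop{\mathbb E}_{e:\,w(e)=w}\ \sum_{\alpha:\,\psi_e(\alpha)=\beta}f(u(e),\alpha).$$
Norms and inner products are those of $L^2$, averaging over vertices and summing over labels.

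The next lemma is due in substance to Dinur and Steurer [11, Sect. 3]. We include a proof of the form that we need.

**Lemma 2.8** *There is a constant $D\ge2$ such that $\Phi$ can be turned in polynomial time into a game with at most $D$ records incident to each vertex and with the following properties.*

(a) *If $\Phi$ is satisfiable, then some labeling satisfies all edges.*

(b) *Otherwise, for every $q\ge1$, every nonnegative function $f$ for the $q$-th power satisfies $\|Pf\|\le2^{-q}\|Tf\|$.*

*Proof* Let $W$ be the vertex set in Theorem 2.6, and let $U$ be the set of its $d|W|$ oriented edges. Join each $u\in U$ to its tail $w_1(u)$ and to its head $w_2(u)$. Take $\Sigma_W=\Sigma$. Let $\Sigma_U$ have $|\Sigma|^2$ elements, which for each $u$ enumerate the pairs satisfying its constraint, with repetitions if necessary. The maps $\psi_e$ read off the corresponding entry of the pair. Then (a) holds. If $\Phi$ is unsatisfiable, every labeling fails on at least an $\eta/4$ fraction of $F$.

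Suppose that $\Phi$ is unsatisfiable. We claim that $\|Pf\|^2\le\theta\|Tf\|^2$ for all $f\ge0$, with a constant $\theta<1$. Put $x=Tf$ and scale so that $\|x\|=1$. Since $\|Pf\|^2$ is convex in $f$, we may assume that $f(u,\cdot)$ is supported on one label $\alpha(u)$ for each $u$. Let $y(w)=\sum_\beta Pf(w,\beta)$, which is the average of $x$ over the edges at $w$. Let $\beta(w)$ maximize $Pf(w,\cdot)$, and write $\|Pf\|^2=1-\delta$.

We have $1-\delta\le\|y\|^2\le1$, so
$$\mathbb E_e\,\big(x(u(e))-y(w(e))\big)^2=1-\|y\|^2\le\delta.$$
Hence $\mathbb E_u\,(y(w_1(u))-y(w_2(u)))^2\le4\delta$, and the eigenvalue bound gives $\operatorname{Var}y\le2\delta/(1-\lambda)$. Thus both $x$ and $y$ are within $O(\sqrt\delta)$ of the constant function 1 in $L^2$. Therefore
$$1-\delta\le\mathbb E_w\,y(w)Pf(w,\beta(w))=\mathbb E_e\,x(u(e))\,y(w(e))\,\mathbf 1[e\text{ is satisfied}]\le1-\eta/4+O(\sqrt\delta).$$
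So $\delta$ is at least a positive constant, which proves the claim.

The operators of the $q$-th power are $P^{\otimes q}$ and $T^{\otimes q}$, and both $P$ and $T$ preserve nonnegativity. We can therefore apply the claim to one coordinate at a time, summing over the values of the others, to replace each factor $P$ by $T$. This gives $\|P^{\otimes q}f\|^2\le\theta^q\|T^{\otimes q}f\|^2$. Finally, replace the game by its $q_0$-th power, where $q_0$ is a constant with $\theta^{q_0}\le1/4$. □

## 3 Lower bounds and their theoretical analysis

### 3.1 Framework of the unified reduction

All three lower bounds follow from one gap theorem.

**Theorem 3.1** *There is a constant $C$ with the following property. Given a 3-CNF formula $\Phi$ of size $|\Phi|\ge2$ and an integer $h\ge1$, one can construct in time $|\Phi|^{C^h}$ a positive integer $K$ and a sweep cover instance with $n\le|\Phi|^{C^h}$ vertices and integer periods at most $12n$, such that:*

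(a) *If $\Phi$ is satisfiable, then one sensor can sweep-cover $K$ vertices.*

(b) *Otherwise, for all positive integers $k$ and $\sigma$, any $k$ sensors sweep-cover at most $112\,\sigma k\,(3/4)^hK$ vertices, even when all periods are multiplied by $\sigma$.*

The reduction has two steps. The *testing step* (Sect. 3.2) builds a layered graph $H$ in which it is hard to find a distribution over shortest paths that has prescribed vertex frequencies. The *substitution step* (Sect. 3.3) turns $H$ into a sweep cover instance. Throughout, the game is the one in Lemma 2.8.

### 3.2 The testing step

For a random variable $Z$ with finitely many values, let $p(Z)$ denote the probability of the value that $Z$ takes. Thus $p(Z)$ is itself a random variable.

A record $R=(e,\alpha)$ of the $q$-th power has four *views*, each with a *nominal size*:

| $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathrm{view}_b(R)$ | $u(e)$ | $(u(e),\alpha)$ | $(e,\alpha)$ | $(w(e),\psi_e(\alpha))$ |
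| nominal size $M_b$ | $\lvert U\rvert^q$ | $\lvert U\rvert^q$ | $\lvert F\rvert^q$ | $\lvert W\rvert^q$ |

Each value of a view is shared by at most $D^q$ records. Any two nominal sizes differ by a factor of at most $D^q$, and all of them divide $|F|^q$.

If $\Phi$ is satisfiable, fix a labeling that satisfies all edges. An *honest record* consists of a uniformly random $e\in F^q$ and the label of $u(e)$. Its $b$-th view is uniform on $M_b$ values. The next lemma shows that for unsatisfiable $\Phi$ these four frequencies cannot be imitated, even up to a common factor.

**Lemma 3.2** *Let $\Phi$ be unsatisfiable. Let $R$ be a random record of the $q$-th power, and let $Y$ be any random variable with finitely many values, possibly dependent on $R$. For all $x>0$ and $B\ge1$,*
$$\Pr\big[\,x/B\le M_b\,p(Y,\mathrm{view}_b(R))\le Bx\ \text{ for } b=1,2,3,4\,\big]\le B^32^{-q}.$$

*Proof* Let $\mathcal Z_b$ be the set of values of $(Y,\mathrm{view}_b(R))$ whose probability lies in $[x/(BM_b),\,Bx/M_b]$. Then $|\mathcal Z_b|\le BM_b/x$. For each value $y$ of $Y$, define 0–1 functions $f_y$ and $g_y$ as follows:

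- $f_y(u,\alpha)=1$ if $(y,u)\in\mathcal Z_1$ and $(y,u,\alpha)\in\mathcal Z_2$;
- $g_y(w,\beta)=1$ if $(y,w,\beta)\in\mathcal Z_4$.

The probabilities of the triples $(y,u,\alpha)$ add up over $\alpha$ to the probability of $(y,u)$. Since $M_1=M_2$, this gives $Tf_y(u)\le B^2$. Hence
$$\sum_y\|Tf_y\|^2\le B^2\frac{|\mathcal Z_2|}{M_2}\le\frac{B^3}{x},\qquad\sum_y\|g_y\|^2=\frac{|\mathcal Z_4|}{M_4}\le\frac Bx.$$
Each triple $(y,e,\alpha)\in\mathcal Z_3$ has probability at most $Bx/|F|^q$. So the probability in the lemma is at most
$$\frac{Bx}{|F|^q}\sum_{y,e,\alpha}f_y(u(e),\alpha)\,g_y(w(e),\psi_e(\alpha))=Bx\sum_y\langle Pf_y,g_y\rangle\le Bx\,2^{-q}\sqrt{\frac{B^3}x\cdot\frac Bx}=B^32^{-q},$$
where the inequality uses Lemma 2.8(b) and Cauchy–Schwarz. □

**The graph $H$.** Take a complete 4-ary tree of height $h$, and number its $m=4^h$ leaves from left to right. By a *node* we mean an internal node of this tree. A node of height $j$ is assigned the $q_j$-th power of the game, where
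$$S_1=0,\qquad q_j=35h+6\lceil\log D\rceil S_j,\qquad S_{j+1}=4(S_j+q_j). \tag{1}$$
Thus $S_j$ is the sum of the exponents of the nodes strictly below a node of height $j$. The sum of all exponents is $S_h+q_h=2^{O(h)}$.

A *configuration* $\mathbf R$ chooses a record $R_\nu$ for every node $\nu$. The *phase* of $\nu$ at leaf $i$ is

- $b$, if $i$ lies in the subtree of the $b$-th child of $\nu$;
- 1, if $i$ lies to the left of the subtree of $\nu$;
- 4, if $i$ lies to the right of that subtree.

From leaf $i$ to leaf $i+1$, only their lowest common ancestor changes phase, and its phase increases by one. Let $Z_i(\mathbf R)$ be the tuple that lists, for every $\nu$, the view of $R_\nu$ indexed by the phase of $\nu$ at $i$. Let $M(i)$ be the product of the nominal sizes of these views. Every $M(i)$ divides $M:=|F|^{S_h+q_h}$. Put $M(0)=M(m+1)=1$.

The simple graph $H$ has pairwise disjoint layers $H_0,\dots,H_{m+1}$. The layers $H_0$ and $H_{m+1}$ consist of a source and a sink. For $1\le i\le m$, the layer $H_i$ has one *inner* vertex for every possible value of $Z_i$. Each configuration contributes the edges of the path
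$$\text{source},\ Z_1(\mathbf R),\ \dots,\ Z_m(\mathbf R),\ \text{sink}. \tag{2}$$
A vertex $z\in H_i$ has *nominal frequency* $\varphi_H(z)=1/M(i)$. An edge between $H_i$ and $H_{i+1}$ has nominal frequency $1/\max\{M(i),M(i+1)\}$. A source–sink path with $m+1$ edges is called *straight*.

Every straight path has the form (2). Indeed, along the path the entry of a node $\nu$ is constant as long as its phase is constant. In phase 3 this entry is a record $R_\nu$. The three edges on which the phase of $\nu$ changes force its entries in phases 2, 1 and 4 to be the corresponding views of $R_\nu$.

**Lemma 3.3** *If $\Phi$ is satisfiable, then there is a distribution over straight paths in which every vertex and every edge is used with probability either zero or its nominal frequency.*

*Proof* Choose independent honest records. Then $Z_i$ is uniform on $M(i)$ values. Of two consecutive views of a record, one determines the other. So one of $Z_i$ and $Z_{i+1}$ determines the other, and the edge between them is uniform on $\max\{M(i),M(i+1)\}$ values. □

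**Lemma 3.4** *Let $\Phi$ be unsatisfiable. Give the straight paths nonnegative weights of total $X$, and let $A(z)$ be the weight of the paths through $z$. For every $\gamma>0$,*
$$\sum_{z\text{ inner}:\ A(z)\ge\gamma\varphi_H(z)}\varphi_H(z)\ \le\ (3^h+2)\,\frac X\gamma.$$

*Proof* We may assume $X>0$. Dividing the weights by $X$ gives a random straight path, and hence a random configuration. Put $X_i=M(i)\,p(Z_i)$ and $x=\gamma/X$. The sum in the lemma equals
$$\mathbb E\sum_{i=1}^m\frac{\mathbf 1[X_i\ge x]}{X_i}.$$
Call leaf $i$ *good* if $x\le X_i\le mx$. The leaves with $X_i>mx$ contribute at most $1/x$ in total. It therefore suffices to show that the expected number of good leaves is at most $3^h+1$.

Call a node *full* if the subtree of each of its four children contains a good leaf. If no node is full, then at most $3^h$ leaves are good, by induction on the height. There are fewer than $m$ nodes, so it suffices to prove that each node is full with probability at most $1/m^2$.

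Fix a node $\nu$ of height $j$, and put $Q=D^{S_j}$. Let $Y$ be the tuple of the entries of all nodes other than $\nu$ at the leftmost leaf below $\nu$. Let $M_Y$ be the product of their nominal sizes, and let $M_1,\dots,M_4$ be the nominal sizes for $\nu$. Put $Z'_b=(Y,\mathrm{view}_b(R_\nu))$.

Consider a leaf $i$ in the subtree of the $b$-th child of $\nu$. The tuples $Z_i$ and $Z'_b$ can differ only at nodes strictly below $\nu$, where they show different views of the same records. Consequently, each value of either tuple occurs together with at most $Q$ values of the other. Also, $M(i)$ and $M_YM_b$ differ by a factor of at most $Q$.

We use the following observation. If each value of $Z'$ occurs together with at most $Q$ values of $Z$, then for every $a>0$,
$$\Pr\big[p(Z)<p(Z')/(aQ)\big]\le1/a. \tag{3}$$
Indeed, for a fixed value $z'$, the values of $Z$ that occur with $z'$ in this event have total probability at most $\Pr[Z'=z']/a$. Summing over $z'$ proves (3).

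Apply (3) with $a=4m^3$, in both directions, to every leaf below $\nu$. Except with probability at most $2m/a=1/(2m^2)$, the numbers $X_i$ and $M_YM_b\,p(Z'_b)$ differ by a factor of at most $4m^3Q^2$, for all $b$ and all leaves $i$ in the subtree of the $b$-th child. If this holds and $\nu$ is full, then
$$\frac{x}{BM_Y}\le M_b\,p(Z'_b)\le\frac{Bx}{M_Y}\quad(b=1,2,3,4),\qquad\text{where }B=4m^4Q^2.$$
By (1), $2^{q_j}\ge128\,m^{14}Q^6$. So Lemma 3.2 bounds the probability of the last event by $64\,m^{12}Q^62^{-q_j}\le1/(2m^2)$. Thus $\nu$ is full with probability at most $1/m^2$. □

### 3.3 The substitution step

Put $L=m^2$ and $\delta_\ell=(m+1)^{-\ell}$. Let $G_0$ be a single edge from $s$ to $s'$, of nominal frequency 1. For $\ell=1,\dots,L$, obtain $G_\ell$ by replacing every edge $e$ of $G_{\ell-1}$ with a copy of $H$. The source and the sink of the copy are identified with the end of $e$ nearer to $s$ and the other end, respectively.

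The inner vertices of these copies have *level* $\ell$. The inner vertices and the edges of the copy for $e$ receive the nominal frequencies $\varphi=\varphi(e)\,\varphi_H$. Every edge of $G_\ell$ has length $\delta_\ell$. The graphs are undirected, and every vertex of $G_L$ lies on an $s$–$s'$ path of length 1.

Give a vertex $z$ of level $\ell$ the *reward* $\omega(z)=\delta_\ell\,\varphi(z)$. With $\Omega=((m+1)M)^L$, the number $\Omega\,\omega(z)$ is a positive integer. The sweep cover instance is defined as follows.

- For every vertex $z\ne s,s'$ of $G_L$, there are $\Omega\,\omega(z)$ PoIs, called the *twins* of $z$. Each has period $12/\varphi(z)$. Let $n$ be the total number of PoIs.
- The distance between two distinct PoIs is $1/n$ plus the distance in $G_L$ between their underlying vertices. This is a metric.
- The target is $K=\Omega Lm/(m+1)$.

There are $|\Phi|^{2^{O(h)}}$ configurations, and $L=16^h$. So $n$ and the construction time are at most $|\Phi|^{C^h}$ for a constant $C$. The periods are integers at most $12M^L$. The $M(1)$ vertices of the first layer of level 1 have $\Omega/(m+1)\ge M^L$ twins in total, so the periods are at most $12n$.

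To turn frequencies into a schedule, we use a standard halving argument.

**Lemma 3.5** *Consider a unit $s$–$s'$ flow in an acyclic digraph, with throughput $y(z)$ at each vertex $z$. There is a periodic sequence $P_0,P_1,\dots$ of $s$–$s'$ paths such that, whenever $2^jy(z)\ge1$, every block $P_{i2^j},\dots,P_{(i+1)2^j-1}$ contains a path through $z$.*

*Proof* Choose $J$ with $2^Jy(z)\ge1$ for all $z$ with $y(z)>0$. By flow integrality, there is an integer flow of value $2^J$ with throughput at least $\lfloor2^Jy(z)\rfloor$ at every $z$.

Any integer flow $f$ of even value is the sum of two integer flows of half that value, each lying between $\lfloor f/2\rfloor$ and $\lceil f/2\rceil$ on every arc and vertex. To see this, round $f/2$ by flow integrality and subtract the result from $f$.

Split repeatedly in this way. Each resulting flow of value $2^j$ has throughput at least $\lfloor2^jy(z)\rfloor$ at $z$, and the flows of value 1 are paths. List these paths in the order of the splitting tree, and repeat the list forever. □

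**Lemma 3.6** *If $\Phi$ is satisfiable, then one sensor can sweep-cover $K$ PoIs.*

*Proof* Orient all edges away from $s$, and start with a unit flow on $G_0$. At each level, route the flow on an edge through its copy of $H$ using the distribution in Lemma 3.3. By induction, every edge and every vertex of positive level carries either no flow or exactly its nominal frequency. In the latter case, call it *used*.

The nominal frequencies of the used edges of $G_{\ell-1}$ add up to $(m+1)^{\ell-1}$. In the copy of $H$ for a used edge $e$, the used inner vertices have total reward $m\,\delta_\ell\,\varphi(e)$. Each level therefore contributes $m/(m+1)$, and the used vertices have $K$ twins in total.

Apply Lemma 3.5 to the flow on $G_L$. In round $i$, the sensor visits all twins of the vertices on $P_i$, in order, and then moves to the first PoI of the next round. A round takes time at most 3: at most 1 going forward, at most 1 coming back, and at most 1 for the additive terms $1/n$.

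For a used vertex $z$, take the least $j$ with $2^j\varphi(z)\ge1$, so that $2^j<2/\varphi(z)$. Every twin of $z$ is visited in each block of $2^j$ rounds. It thus waits at most $2\cdot3\cdot2^j<12/\varphi(z)$ for a visit. □

**Lemma 3.7** *If $\Phi$ is unsatisfiable and all periods are multiplied by a positive integer $\sigma$, then $k$ sensors sweep-cover at most $112\,\sigma k\,(3/4)^hK$ PoIs.*

*Proof* Fix an arbitrary schedule, and call $z$ *served* if one of its twins is sweep-covered. We bound the total reward of the served vertices.

*From the schedule to walks.* Let $\Theta$ be a common multiple of the enlarged periods. For each sensor and each interval $[i,i+1]$ with $i=0,\dots,\Theta-1$, list the PoIs that the sensor visits in that interval. Join their underlying vertices by shortest paths in $G_L$, and prepend a shortest path from $s$. This gives $k\Theta$ walks from $s$, each of length at most 2. Give each walk the weight $1/\Theta$, so that the total weight is $k$.

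Split $[0,\Theta]$ into blocks of length $12\sigma/\varphi(z)$. If $z$ is served, then each block supplies a different walk through $z$. Hence
$$\text{the walks through a served vertex }z\text{ have weight at least }2\gamma\varphi(z),\quad\text{where }\gamma=\frac1{24\sigma}. \tag{4}$$

*Decomposing one walk.* For one of these walks, let $P^\ell$ be the sequence of vertices of $G_\ell$ that it meets, with immediate repetitions deleted. Then $P^\ell$ is a walk from $s$ in $G_\ell$. Let $n_\ell$ be its number of steps.

Each step of $P^{\ell-1}$ corresponds to a *crossing* in $P^\ell$. This is a subwalk from one terminal of a copy of $H$ to the other whose intermediate vertices are all inner vertices of that copy. Different crossings share no step. A crossing has at least $m+1$ steps, with equality exactly when it is a straight path or the reverse of one. In that case we call the crossing straight.

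Define the excess $x_\ell=n_\ell-(m+1)n_{\ell-1}\ge0$. At most $x_\ell$ crossings are not straight. So at most $x_\ell+(m+1)x_\ell=(m+2)x_\ell$ steps of $P^\ell$ lie outside the straight crossings. Since $\delta_\ell x_\ell=\delta_\ell n_\ell-\delta_{\ell-1}n_{\ell-1}$ and $\delta_Ln_L\le2$, we have
$$\sum_{\ell=1}^L\delta_\ell x_\ell\le2\qquad\text{and}\qquad\delta_\ell n_\ell\le2\ \text{ for all }\ell. \tag{5}$$

Let $z$ have level $\ell$. Count its occurrences in all the walks $P^\ell$, each with the weight of its walk. Let $A(z)$ be the weight of the occurrences inside straight crossings, and let $A'(z)$ be the weight of the others. By (4), a served vertex satisfies $A'(z)\ge\gamma\varphi(z)$ or $A(z)\ge\gamma\varphi(z)$.

*Vertices with $A'(z)\ge\gamma\varphi(z)$.* Such a vertex has reward at most $\delta_\ell A'(z)/\gamma$. Each occurrence counted by $A'$ is the end of a step outside the straight crossings. By the first part of (5), these vertices have total reward, over all levels, at most
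$$\frac{2k(m+2)}\gamma. \tag{6}$$

*Vertices with $A(z)\ge\gamma\varphi(z)$.* For an edge $e$ of $G_{\ell-1}$, let $X_e$ be the weight of the straight crossings of its copy of $H$. Apply Lemma 3.4 with $\gamma\varphi(e)$ in place of $\gamma$. The vertices in question in this copy have total reward at most
$$\delta_\ell\,\varphi(e)\,(3^h+2)\frac{X_e}{\gamma\varphi(e)}=\frac{\delta_\ell(3^h+2)X_e}\gamma.$$
By the second part of (5), $\sum_eX_e\le2k/\delta_{\ell-1}$. Summing over all copies and all levels gives at most
$$\frac{2kL(3^h+2)}{\gamma(m+1)}. \tag{7}$$

The number of sweep-covered PoIs is at most $\Omega$ times the sum of (6) and (7). Divide by $K$, and use $L=m^2$ and $m=4^h\ge4$. The quotient is at most
$$48\sigma k\left(\frac{(m+1)(m+2)}{m^3}+\frac{3^h+2}m\right)\le48\sigma k\,\frac{3^h+4}{4^h}\le112\,\sigma k\left(\frac34\right)^h.$$
This proves the lemma. □

Lemmas 3.6 and 3.7 complete the proof of Theorem 3.1.

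### 3.4 Partial, prize-collecting and budgeted sweep cover

**Theorem 3.8** *There is an absolute constant $\varepsilon>0$ for which the following holds. Suppose that, for individual periods, there is a polynomial time algorithm of one of the following kinds:*

(i) *an $r$-approximation for PSC;*

(ii) *an $r$-LMP for PCSC;*

(iii) *a bicriteria $(r,1/r)$-approximation for BSC, even just for $N=1$.*

*If $r$ is a constant, then $P=NP$. If $r=(\log n)^\varepsilon$, then every problem in NP can be solved in deterministic quasi-polynomial time. This remains true if the algorithm may multiply all periods by $r$ while being compared with the optimum for the original periods.*

*Proof* Build the instance of Theorem 3.1. If $K>n$, then $\Phi$ is unsatisfiable, so assume $K\le n$. Increasing $r$ only weakens each guarantee, so we may replace $r$ by an integer upper bound.

Run the algorithm with quota $K$ in case (i), with unit penalties and $c=K/2$ in case (ii), and with $N=1$ in case (iii). Suppose that it uses $k$ sensors and sweep-covers $y$ vertices.

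Assume first that $\Phi$ is satisfiable. In case (i), $y\ge K$ and $k\le r$. In case (iii), $y\ge K/r$ and $k\le r$. In case (ii), $opt\le n-K/2$, so
$$kK/2+r(n-y)\le r(n-K/2),$$
which gives $y\ge K/2+kK/(2r)$. In all three cases,
$$y>0\qquad\text{and}\qquad y\ge\frac{kK}{2r^2}. \tag{8}$$
If $\Phi$ is unsatisfiable, then $y\le112\,rk(3/4)^hK$ by Theorem 3.1(b) with $\sigma=r$. So (8) fails whenever $(4/3)^h>224\,r^3$. Under this condition, checking (8) decides satisfiability.

For constant $r$, a constant $h$ suffices, and the reduction takes polynomial time. For the second statement, take $h=\lceil\log\log|\Phi|\rceil$. The running time is quasi-polynomial in $|\Phi|$, and $\log n\le C^h\log|\Phi|\le(2C)^h$. Choose $\varepsilon$ with $(2C)^{3\varepsilon}<4/3$, and take $r=\lceil(2C)^{\varepsilon h}\rceil$. Then the condition holds for all sufficiently large formulas. □

The periods in the hard instances lie between $12$ and $12n$, so $\rho\le n$. Under the same assumption, a factor of $(\log\rho)^\varepsilon$ is therefore ruled out as well.

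## 4 Algorithms and their theoretical analysis

### 4.1 Framework of the unified algorithm

Call a cycle *short* if its length is at most the smallest period of a vertex on it. A single vertex counts as a short cycle. One sensor can sweep-cover a short cycle. The next lemma shows that using only short cycles loses a logarithmic factor, however widely the periods are spread. Put $b=\lceil\log(8n^2)\rceil$ and $\Lambda=19b=O(\log n)$.

**Lemma 4.1** *If $k$ sensors sweep-cover a set $S$, then $S$ can be covered by at most $\Lambda k$ short cycles.*

*Proof* The *scale* of $v$ is the power of two $\tau$ with $\tau/2\le t_v<\tau$. Partition $S$ according to the residue of $\log\tau$ modulo $b$. It suffices to cover each part by $19k$ short cycles. So assume that distinct scales in $S$ differ by a factor of at least $8n^2$.

A *$\tau$-component* is a connected component of the graph on $S$ whose edges are the pairs at distance at most $4\tau$. Process the scales in increasing order. A $\tau$-component is declared a *cluster of scale $\tau$* if it contains a vertex of scale $\tau$ that lies in no cluster of smaller scale. Such vertices are the *own* vertices of the cluster.

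The clusters form a laminar family. The *children* of a cluster are the maximal clusters properly contained in it. Every vertex of $S$ is either an own vertex of a cluster or lies in a cluster whose scale is smaller than its own.

Regard the edges of $G$ as line segments. The *zone* of a cluster $\Gamma$ of scale $\tau$ is the set of points at distance at most $2\tau$ from $\Gamma$. Disjoint clusters have disjoint zones, and the own vertices of $\Gamma$ lie outside the zones of its children. Let $k(\Gamma)$ be the minimum, over all times, of the number of sensors in the zone of $\Gamma$. Put
$$a(\Gamma)=k(\Gamma)-\sum_{\Gamma'\text{ child of }\Gamma}k(\Gamma').$$
The sum of $a(\Gamma)$ over all clusters equals the sum of $k(\Gamma)$ over the maximal clusters, and hence is at most $k$.

Fix a cluster $\Gamma$ of scale $\tau$ with $p$ children, and write $a=a(\Gamma)$. Let $x$ be a time at which exactly $k(\Gamma)$ sensors are in its zone. Any sensor that visits $\Gamma$ or the zone of a child during $[x,x+\tau]$ is one of these $k(\Gamma)$ sensors. At every moment of this interval, at most $a$ of them are therefore outside all the zones of the children. Each own vertex is visited during the interval, so $a\ge1$. In particular, there are at most $k$ clusters.

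Choose one visit during $[x,x+\tau]$ for each own vertex of $\Gamma$. A *trip* is a maximal subinterval of $[x,x+\tau]$ in which a given sensor is outside all the zones of the children and which contains a chosen visit. There are at most $n$ trips, and their total duration is at most $a\tau$.

At most $a$ trips contain the time $x$. Every other trip starts on the boundary of the zone of a child, say of scale $\tau'$. Its starting point is within $4n\tau'\le\tau/(2n)$ of a fixed vertex of that child. Join the chosen vertices of each trip by a path, and attach the paths of the latter kind to these fixed vertices. The own vertices are then covered by at most $a+p$ trees of total length at most $(a+1)\tau$.

Doubling and shortcutting give at most $a+p$ paths on the own vertices, of total length at most $2(a+1)\tau$. Cut these paths into pieces of length at most $\tau/4$, and close each piece into a cycle. The result is at most $a+p+8(a+1)\le17a+p$ cycles of length at most $\tau/2$, all of which are short.

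Finally, $\Gamma$ has a tour of length at most $8n\tau$, while its vertices of scale larger than $\tau$ have periods at least $4n^2\tau\ge8n\tau$. One more short cycle covers all those vertices. Summing $17a+p+1$ over the clusters gives at most $19k$. □

**Lemma 4.2** *There is a constant $\kappa\ge1$ such that, given nonnegative vertex weights, one can find in polynomial time a short cycle whose weight is at least $1/\kappa$ times the maximum weight of a short cycle.*

*Proof* If the smallest period on a short cycle is $t$, then its vertices lie on two paths of length at most $t/2$. For each period $t$, apply Theorem 2.5 to the vertices of period at least $t$, with length bound $t/2$ and every possible start vertex. Close each path into a cycle, and return the heaviest one. □

Algorithm 1 is used for PSC and BSC. For PCSC, we vary its weights.

**Algorithm 1** Greedy selection of short cycles

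```
Input: a sweep cover instance and a stopping rule.
Output: a schedule of routes for mobile sensors.
1: Z ← V
2: while Z is nonempty and the stopping rule is not met do
3:     give weight 1 to the vertices in Z and weight 0 to the others
4:     find a short cycle by Lemma 4.2 and deploy one sensor on it
5:     delete the vertices of this cycle from Z
6: end while
7: return the schedule
```

### 4.2 Partial sweep cover

**Theorem 4.3** *PSC with arbitrary periods admits an $O(\log^2n)$-approximation.*

*Proof* Stop Algorithm 1 when $K$ vertices are covered. If $K'$ vertices are still needed, then at least $K'$ vertices of an optimal solution lie in $Z$. By Lemmas 4.1 and 4.2, the next cycle covers at least $K'/(\kappa\Lambda\cdot opt)$ new vertices. The algorithm thus stops after at most $\kappa\Lambda\cdot opt\cdot\ln n+1$ rounds. □

### 4.3 Prize-collecting sweep cover

**Theorem 4.4** *PCSC with arbitrary periods admits an $O(\log^2n)$-LMP.*

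*Proof* Put $J=\lceil\log n\rceil+1$, $c'=c/\Lambda$ and $c''=c'/(4\kappa J)$. The algorithm runs stages $i=0,\dots,J$. At the start of stage $i$, every uncovered vertex receives the price
$$y_v=\min\{\pi_v,\ 2^ic'/(2n)\}.$$
Covered vertices keep their prices. Apply Lemma 4.2 with weights $y_v$ on the uncovered vertices and 0 elsewhere. If the cycle found has weight at least $c''$, deploy a sensor on it and repeat. Otherwise end the stage. At most $n$ sensors are deployed.

At the end of each stage, the uncovered vertices of any short cycle have total price less than $\kappa c''$. Prices at most double from one stage to the next. Now fix a short cycle. Its vertices whose prices are last set in stage 0 have total price at most $c'/2$. For each $i\ge1$, those whose prices are last set in stage $i$ have total price at most $2\kappa c''$. So the final prices on the cycle add up to at most $c'/2+2\kappa c''J=c'$.

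Suppose that an optimal solution uses $k^*$ sensors and leaves $Z^*$ uncovered. By Lemma 4.1,
$$\sum_vy_v\le\Lambda k^*c'+\pi(Z^*)=opt.$$

Let the algorithm use $k$ sensors and leave $Z$ uncovered. Each $v\in Z$ is a short cycle by itself, so $y_v<\kappa c''<c'\le2^Jc'/(2n)$. Hence $y_v=\pi_v$, and $\sum_vy_v\ge kc''+\pi(Z)$. It follows that $ck+r\pi(Z)\le r\cdot opt$ for $r=4\kappa J\Lambda=O(\log^2n)$. □

### 4.4 Budgeted sweep cover

**Theorem 4.5** *BSC with arbitrary periods admits an $\Omega(1/\log n)$-approximation that uses at most $N$ sensors.*

*Proof* Stop Algorithm 1 after $N$ rounds. If $y<opt$ vertices are covered so far, then by Lemmas 4.1 and 4.2 the next cycle covers at least $(opt-y)/(\kappa\Lambda N)$ new vertices. The final number of covered vertices is at least
$$\big(1-e^{-1/(\kappa\Lambda)}\big)\,opt\ \ge\ \frac{opt}{2\kappa\Lambda},$$
as required. □

## 5 Conclusion and future work

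The three constant guarantees of [20] depend on the assumption of a common period. With individual periods, approximation for PSC, LMP approximation for PCSC and bicriteria approximation for BSC are all possible within polylogarithmic factors. Unless NP has quasi-polynomial time algorithms, each of them also requires such a factor.

The exponent $\varepsilon$ in our lower bound depends on the constants of the PCP theorem, and we have not determined the true exponents. The reduction relies on the freedom to leave PoIs out, and for PCSC it concerns the LMP guarantee. It gives no lower bound for MinSSC or for ordinary approximation of PCSC. It also needs general metrics, so it would be interesting to know whether PSC and BSC with individual periods have constant approximations in the Euclidean plane.
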